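\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[hmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\hat{\widehat}
\def\bX{{\bm X}}
\def\bx{{\bm x}}
\def\bbeta{{\bm \beta}}
\def\bSigma{{\bm \Sigma}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\Var{{\rm Var}}

\title{\textbf{Exact Invariance of Covariate Adjusted Wilcoxon Inference to Sequential Randomization on Finitely Many Strata}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariate adjusted Wilcoxon statistic has the same limiting distribution under all the usual covariate-adaptive randomization schemes. We study when such invariance can hold exactly. For independent and identically distributed units, we construct an adjusted Wilcoxon pivot that is exactly standard normal for every sample size, every population, and every scheme that assigns treatments sequentially using finitely many strata. The pivot uses the order of enrollment and one auxiliary uniform variable, but no knowledge of the scheme. With fixed strata included among the covariates, root-$n$ balance, and nondegenerate finite variances, it is asymptotically equivalent to the standardized adjusted statistic. Conversely, the power of a test whose null rejection probability is the same under all these schemes exceeds its level by at most the probability that a compared treatment appears in every stratum. For $K\to\infty$ equally likely strata we obtain a sharp threshold: $K\log K$ units under stratified permuted blocks, and $K\log K$ divided by the smaller of the two allocation proportions under simple randomization. Below it, no such test has asymptotic power above its level. Above it, one such test has the full local power of the stratum adjusted Wilcoxon test near nondegenerate populations with no effect in any stratum.
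\end{abstract}

\section{Introduction}

Suppose that $n$ units enter a trial one after another and that each receives one of $J\ge 2$ treatments. Unit $i$ has a stratum $Z_i\in\{1,\dots,K\}$, a baseline covariate vector $\bX_i$, and potential outcomes $Y_{i1},\dots,Y_{iJ}$. These are independent and identically distributed (iid) copies of $(Z,\bX,Y_1,\dots,Y_J)$, whose distribution $P$ is unknown. We assume throughout that $p_z=P(Z=z)>0$ for all $z$ and that the distribution $F_a$ of $Y_a$ is continuous for all $a$. If $A_i$ is the treatment assigned to unit $i$, then $Y_{iA_i}$ is the only outcome observed from that unit. The target proportion for treatment $a$ is $\pi_a>0$, and $n_a$ units actually receive it.

Two treatments $j$ and $k$ are commonly compared through the Wilcoxon two sample statistic
$$
U_{jk}=\frac{1}{n_jn_k}\sum_{i:A_i=j}\ \sum_{i':A_{i'}=k}I(Y_{ij}\le Y_{i'k}),
$$
which estimates $\theta=\int F_j\,dF_k$. Under $H_0\!:F_j=F_k$ we have $\theta=1/2$. Lou et al.\ (2026a) proposed the calibrated statistic
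\begin{equation}\label{UC}
U_{jk}^{\rm C}=U_{jk}+(\bar\bX_j-\bar\bX)^\top\hat\bbeta_j-(\bar\bX_k-\bar\bX)^\top\hat\bbeta_k .
\end{equation}
Here $\bar\bX_a$ and $\bar\bX$ are the covariate means in group $a$ and in the whole trial. The coefficients are sample versions of $\bbeta_j=\bSigma^{-1}{\rm Cov}\{\bX,F_k(Y_j)\}$ and $\bbeta_k=\bSigma^{-1}{\rm Cov}\{\bX,F_j(Y_k)\}$, with $\bSigma=\Var(\bX)$. They showed that calibration never increases the asymptotic variance under simple randomization. They also showed that, once the strata are included in $\bX$, the limiting distribution is the same under simple randomization, stratified permuted blocks, and minimization. Efficiency gain and invariance to the scheme are likewise the main aims in Ye et al.\ (2023), Bannick et al.\ (2025), and Lou et al.\ (2026b).

These results are asymptotic, whereas the classical Wilcoxon-Mann-Whitney test under simple randomization is exact for every $n$ and every continuous $F_j=F_k$. That exactness is lost when covariates enter either the analysis or the randomization, because $H_0$ says nothing about how outcomes depend on covariates. For instance, it allows effects of opposite signs that cancel across strata.

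Permutation and re-randomization tests (Simon and Simon, 2011; Bugni et al., 2018) do not restore exactness under $H_0$. They are exact under stronger hypotheses, such as the absence of any effect given the covariates, and their guarantees under weaker hypotheses are asymptotic (Chung and Romano, 2013; Zhao and Ding, 2021). For the mean of bounded iid observations, finite sample validity and asymptotic efficiency are known to be compatible (Romano and Wolf, 2000; Martinez-Taboada and Ramdas, 2026; Ming et al., 2026). The recent preprint arXiv:2612.40567 attains efficiency with randomized tests of exact size. Sandoval et al.\ (2026) give conservative finite sample intervals for an average treatment effect under Bernoulli and complete randomization. None of these covers general covariate-adaptive randomization, where assignments are dependent and their conditional probabilities may be zero, one, or unknown to the analyst.

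This paper asks whether exactness, efficiency gain, and invariance to the scheme can hold together. In Section 2 we construct a pivot that is exactly $N(0,1)$ under every scheme that assigns treatments sequentially from the strata (Theorem 1). With fixed strata and the usual balance and moment conditions, it is asymptotically equivalent to the standardized $U_{jk}^{\rm C}$ (Theorem 2). Section 3 gives the resulting tests and confidence intervals. Section 4 shows what exact invariance requires. The analysis must use the order of enrollment, the schemes must not look ahead, and the compared treatments must appear in every stratum (Theorem 3). For many equally likely strata, the last requirement gives a sharp transition from no power to full local power (Theorem 4). All proofs are in the Appendix.

\section{An Exact Pivot}

\subsection{Sequential covariate-adaptive randomization}

Our finite sample results need one condition on the assignments.
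\begin{description}
\item[(S)] There is a random element $\omega$, independent of all units, such that each $A_i$ is a function of $(\omega,Z_1,\dots,Z_i)$.
\end{description}
Simple randomization, stratified permuted blocks, stratified biased coin and urn designs, and Pocock-Simon minimization all satisfy (S). For minimization, $Z$ is the joint level of the balancing factors. Deterministic rules are allowed, and so are rules that change during the trial.

For the asymptotic result with fixed $K$, we consider one scheme applied to an infinite sequence of units and add a balance condition.
\begin{description}
\item[(B)] For all $z$ and $a$, $n_{za}/n_z\to\pi_a$ in probability, where $n_z$ counts the units $i\le n$ with $Z_i=z$, and $n_{za}$ counts those that also have $A_i=a$.
\end{description}
This is the balance requirement in condition (D) of Lou et al.\ (2026a). We call a pair $(z,a)$ a \emph{cell}.

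\subsection{Construction}

The units given treatment $a$ are not an iid sample from the population, since the scheme has influenced their strata. However, the strata of new arrivals are iid under any scheme, and so are the covariates and outcomes within a cell. We therefore take only the stratum from each new arrival, and take the covariates and outcome from an earlier unit of that stratum.

\medskip\noindent\emph{Pilot.} Use the first $\ell$ units, in any way, to choose a number $\hat\sigma>0$ and two functions $\hat g_j,\hat g_k$ of $\bx$ that are bounded in absolute value by a constant $c_0$. The \emph{linear choice} is
$$
\hat g_j(\bx)=-(\bx-\bar\bX)^\top\hat\bbeta_j,\qquad \hat g_k(\bx)=(\bx-\bar\bX)^\top\hat\bbeta_k,
$$
truncated to $[-c_0,c_0]$, with $\hat\sigma^2$ the plug-in estimator of the asymptotic variance of $\sqrt n\,U^{\rm C}_{jk}$ in Section 3.3 of Lou et al.\ (2026a). All of these are computed from the pilot alone. If they are undefined or $\hat\sigma^2\le0$, take $\hat g_j=\hat g_k=0$ and $\hat\sigma=1$.

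\medskip\noindent\emph{Donors.} Fix positive integers $m_1,\dots,m_J$ with sum $m$, and a list $a(1),\dots,a(m)$ containing each treatment $a$ exactly $m_a$ times. Divide the units after the pilot, in order of enrollment, into $B=\lfloor(n-\ell)/m\rfloor$ batches of size $m$, ignoring any remainder. Keep a queue for each cell, initially empty. For $b=1,\dots,B$, proceed as follows.
\begin{enumerate}
\item Put $D_b=1$ if every queue $(z,a)$ holds at least $m_a$ units, and $D_b=0$ otherwise.
\item If $D_b=1$, then for $r=1,\dots,m$ remove the first unit from the queue $(z,a(r))$, where $z$ is the stratum of the $r$th unit of batch $b$. The removed units are the \emph{donors} of batch $b$.
\item Add each unit $i$ of batch $b$ to the end of the queue $(Z_i,A_i)$.
\end{enumerate}
Similar queues are used to replay stored feedback to online learning algorithms (Joulani et al., 2013; Mandel et al., 2016).

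When $D_b=1$, let $U_b$ be the Wilcoxon statistic comparing the donors of batch $b$ who received $j$ with those who received $k$. Calibrate it as in (\ref{UC}):
$$
W_b=U_b-\sum_{a\in\{j,k\}}\bigg\{\frac1{m_a}\sum_{i:A_i=a}\hat g_a(\bX_i)-\frac1m\sum_i\hat g_a(\bX_i)\bigg\},
$$
where $i$ runs over the donors of batch $b$. For a hypothesized value $t\in[0,1]$ of $\theta$, let $\xi_b(t)=W_b-t$ if $D_b=1$ and $\xi_b(t)=0$ otherwise. Then $|\xi_b(t)|\le 1+4c_0$.

\medskip\noindent\emph{Combining the batches.} Given $s>0$ and $\xi_1,\dots,\xi_B\in[-c,c]$, define for $u\in[0,1]$
\begin{equation}\label{M}
M_0(u)=u,\qquad M_b(u)=M_{b-1}(u)+\xi_b\,H_b\{M_{b-1}(u)\},
\end{equation}
where
$$
H_b(u)=\min\bigg\{\frac{\phi(\Phi^{-1}(u))}{s\sqrt{B-b+1}},\ \frac{u}{2c},\ \frac{1-u}{2c}\bigg\}
$$
and $\phi$ and $\Phi$ are the standard normal density and distribution function. The map $M_B$ is an increasing bijection of $[0,1]$ (Lemma 1 in the Appendix). With $V$ uniform on $(0,1)$ and independent of everything else, put
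\begin{equation}\label{T}
T=-\Phi^{-1}\{M_B^{-1}(V)\}.
\end{equation}
Our statistic $T(t)$ is (\ref{T}) with $\xi_b=\xi_b(t)$, $s=\hat\sigma/\sqrt m$, and $c=1+4c_0$.

The quantity $M_b(u)$ is the capital of a gambler who starts with $u$ and tracks the conditional rejection probability of a level $u$ Gaussian test. This idea is not new. It goes back at least to the game-theoretic central limit theorem of Shafer and Vovk (2001). For bounded means it underlies recent fixed-horizon developments of the betting method of Waudby-Smith and Ramdas (2024); see Vor\'a\v{c}ek and Orabona (2025) and especially Martinez-Taboada and Ramdas (2026). We run the recursion for all $u$ at once in order to obtain a pivot.

\subsection{Exact and asymptotic theory}

\begin{theorem}
Assume (S). For every $n$, every $P$, and every choice of $\ell\le n$, $m_1,\dots,m_J$, $c_0$ and the pilot rule,
$$T(\theta)\sim N(0,1).$$
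Moreover, $T(t)$ is continuous and nonincreasing in $t$.
\end{theorem}

To describe the behavior in large samples, let $f_j(y)=1-F_k(y)-\theta$ and $f_k(y)=F_j(y)-\theta$. For square integrable $g_j(\bX)$ and $g_k(\bX)$ with mean zero, define
\begin{equation}\label{psi}
\psi_a(\bx,y)=g_j(\bx)+g_k(\bx)+\sum_{a'\in\{j,k\}}\frac{I(a=a')}{\pi_{a'}}\{f_{a'}(y)-g_{a'}(\bx)\},
\qquad \sigma^2=\sum_{a=1}^J\pi_aE\psi_a^2(\bX,Y_a).
\end{equation}
Let the tuning constants satisfy
\begin{equation}\label{tune}
\ell\to\infty,\quad \ell/n\to0,\quad m\to\infty,\quad m_a/m\to\pi_a,\quad c_0\to\infty,\quad c_0m/\sqrt n\to0 .
\end{equation}
For example, $\ell\approx n^{2/3}$, $m\approx n^{1/4}$ and $c_0=\log n$ will do.

\begin{theorem}
Fix $K$ and $P$ with $0<\theta<1$, and assume (S), (B) and (\ref{tune}).
\begin{enumerate}
\item[(i)] Suppose that, for $a=j,k$, $\int(\hat g_a-g_a)^2dP\to0$ in probability, where $g_a$ is square integrable and $E\{f_a(Y_a)-g_a(\bX)\mid Z\}=0$. Suppose also that $\hat\sigma\to\sigma>0$ in probability. Then, for every fixed $\gamma$,
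\begin{equation}\label{lin}
T(\theta-\gamma/\sqrt n)=\frac1{\sigma\sqrt n}\sum_{i=1}^n\psi_{A_i}(\bX_i,Y_{iA_i})+\frac\gamma\sigma+o_p(1).
\end{equation}
\item[(ii)] Suppose that $\bSigma$ is finite and nonsingular and that the stratum indicators are affine functions of $\bX$. Let $g_a$ be the linear projection of $f_a(Y_a)$ on $\bX$, and assume $\sigma>0$. Then the linear choice satisfies the conditions of (i). If in addition $n_{za}/n_z-\pi_a=O_p(n^{-1/2})$ for all cells, then, with $t_n=\theta-\gamma/\sqrt n$,
$$
T(t_n)=\sqrt n\,(U^{\rm C}_{jk}-t_n)/\sigma+o_p(1).
$$
\end{enumerate}
\end{theorem}

Three comments are in order.
\begin{enumerate}
\item[(i)] Theorem 1 needs no balance, no moments of $\bX$, and no accuracy of the pilot estimates. The strata need not be included in $\bX$. With the linear choice, $T(t)$ depends on the outcomes only through their ranks.
\item[(ii)] In Theorem 2(ii), $\sigma^2$ is the variance in Theorem 1 of Lou et al.\ (2026a). Thus the whole gain from calibration is retained, including the part due to covariates in the other $J-2$ groups. Root-$n$ balance, which is also assumed by Lou et al.\ (2026b), is needed only to linearize $U^{\rm C}_{jk}$. If $\bX$ includes $Z$ and the pilot consistently estimates $g_a=E\{f_a(Y_a)\mid\bX\}$ and $\sigma$, then (\ref{psi}) is the efficient influence function for $\theta$ (Vermeulen et al., 2015; Mao, 2018).
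\item[(iii)] The proof of Theorem 1 does not use continuity, and it applies to any kernel with values in $[0,1]$ in place of $I(y\le y')$. This covers the midrank kernel for tied data, and hence the risk difference for a binary outcome.
\end{enumerate}

\section{Inference}

\subsection{Testing}

Let $z_\alpha=\Phi^{-1}(1-\alpha)$. By Theorem 1, the test that rejects when $|T(1/2)|\ge z_{\alpha/2}$ has rejection probability exactly $\alpha$ whenever $\theta=1/2$, and in particular under $H_0$. This holds under every scheme in (S). By monotonicity in $t$, the one-sided test $T(1/2)\ge z_\alpha$ has rejection probability at most $\alpha$ if $\theta\le1/2$ and at least $\alpha$ if $\theta\ge1/2$. It is therefore unbiased in finite samples.

Under the conditions of Theorem 2, monotonicity also makes the two-sided test consistent when $\theta\ne1/2$. An $o_p(1)$ term remains $o_p(1)$ under contiguous alternatives. Hence, under the conditions of Theorem 2(ii), the exact test has the same limiting local power as the asymptotic test based on $U_{jk}^{\rm C}$ and a consistent estimator of $\sigma$. Its Pitman efficiency relative to that test is one.

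The variable $V$ can be dispensed with at an exponentially small cost. Suppose that $\ell>KJ$ and that the pilot rule is symmetric in the pilot units, as the linear choice is. Using only strata and assignments, choose $L=\lceil(\ell-KJ)/2\rceil$ disjoint pairs of pilot units, each pair within one cell. Swapping the covariates and outcomes within a pair changes neither the joint distribution of the data nor $M_B$. The orderings of the outcomes within the pairs are therefore $L$ independent fair bits, independent of $M_B$. Use them to form $V^+$ uniform on $\{2^{-L},2\cdot2^{-L},\dots,1\}$, and reject when $V^+\le M_B(\alpha)$. This one-sided test is nonrandomized. Under any $P$, its rejection probability is at most that of the exact test and differs from it by less than $2^{-L}$.

\subsection{Confidence interval}

The set $\{t\in[0,1]:|T(t)|\le z_{\alpha/2}\}$ is an interval with coverage probability exactly $1-\alpha$ under (S). Under all the conditions of Theorem 2(ii), monotonicity of $T(t)$ shows that its end points are
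$$
U_{jk}^{\rm C}\pm z_{\alpha/2}\,\sigma/\sqrt n+o_p(n^{-1/2}).
$$

Our efficiency statements are first-order limits, and we make no claim about power in small trials. There the pilot and the units left in the queues can form a large share of the sample, and the interval can be empty or equal to $[0,1]$.

\section{Limits of Exact Invariance}

\subsection{Necessary conditions}

A test is a possibly randomized function of $(Z_i,\bX_i,A_i,Y_{iA_i})$, $i=1,\dots,n$. Call it \emph{exactly invariant at level $\alpha$} over a class of schemes if, for each $P$ satisfying $H_0$, its rejection probability is the same under all schemes in the class and is at most $\alpha$. The common value may depend on $P$. The exact tests of Section 3.1 have this property over (S).

Let $C_j$ be the event that every stratum contains a unit assigned to $j$. Let $\delta(P)$ be the supremum over $(z,\bx)$ of the total variation distance between the conditional distributions of $Y_j$ and $Y_k$ given $(Z,\bX)=(z,\bx)$.

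\begin{theorem}
Let $n$ and $K$ be arbitrary.
\begin{enumerate}
\item[(i)] If a test is exactly invariant at level $\alpha$ over (S), then under every $P$ and every scheme in (S) its power is at most $\alpha+P(C_j)$.
\item[(ii)] If it is exactly invariant at level $\alpha$ only over those schemes in (S) that satisfy $P(A_i=a\mid Z_1,\dots,Z_n)=\pi_a$ for all $i$ and $a$, then under every $P$ and every such scheme its power is at most $\alpha+2P(C_j)+\delta(P)$.
\item[(iii)] Let $K\ge2$, and let a test be exactly invariant at level $\alpha$ over (S). Suppose that either it ignores the order of the units, or it remains exactly invariant when $A_i$ may also depend on $Z_{i+1},\dots,Z_n$. Then its power is at most $\alpha$ whenever the outcomes are independent of $(Z,\bX)$, however different $F_j$ and $F_k$ are.
\end{enumerate}
In (i) and (ii), $C_j$ may be replaced by $C_k$.
\end{theorem}

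The bound in (i) is not caused by the extreme members of (S). A rejection probability is a polynomial in the finitely many conditional assignment probabilities of a scheme. So if it is constant over the biased coin schemes whose probabilities lie within an arbitrarily small distance of $\pi_1,\dots,\pi_J$, then it is constant over (S).

Part (ii) covers the equal marginal probabilities imposed in condition (D) of Lou et al.\ (2026a). Part (iii) applies to every test based on $U_{jk}$ or $U_{jk}^{\rm C}$ with the usual variance estimators, and it explains why our construction uses the order of enrollment.

\subsection{A sharp threshold for many strata}

Theorem 3 shows that the time needed to fill all cells is a barrier. We now show that, for equally likely strata, it gives the exact threshold for testing $H_0$. We adjust for the strata only. Near the threshold some cells are nearly empty, so the queues must be managed more carefully than in Section 2.2.

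Put $\lambda=n/K$ and, for $\lambda\ge9$,
$$
\ell=\lceil K\sqrt\lambda\,\rceil,\qquad \eta=(\log\lambda)^{-1/4},\qquad \kappa=\eta^2\lambda,\qquad d_a=\max\{1,\lfloor(1-\eta)\pi_a\sqrt\lambda\rfloor\}.
$$
The first $\ell$ units are the pilot. From those assigned to $j$, compute the empirical distribution function $\hat F$ of the outcomes. From the same units, compute the average squared deviation $\hat v$ of $\hat F(Y_{ij})$ from its stratum average. If these are undefined or $\hat v=0$, take $\hat F=0$ and $\hat v=1$. Among units $\ell+1,\dots,n-\ell$, place those assigned to $j$ or $k$ in the queues of their $2K$ cells.

The last $B=\ell$ units supply only their strata, one per step. At step $b$, put $\xi_b=0$ if any queue is empty. Otherwise let $z$ be the stratum of unit $n-\ell+b$. For $a=j,k$, remove $d_a$ units from the queue $(z,a)$ if it holds at least $d_a+\kappa$, and remove one unit if not. Let $\xi_b$ be the average of $\hat F(Y_{ik})$ over the units just removed from $(z,k)$, minus the corresponding average for $(z,j)$. Define $T^*$ by (\ref{M}) and (\ref{T}), with $c=1$ and $s^2=\hat v\,(d_j^{-1}+d_k^{-1})$.

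\begin{theorem}
Under $H_0$ and (S), $T^*\sim N(0,1)$ exactly, whatever the $p_z$ are.

Now let $K\to\infty$, let the true stratum probabilities be $p_z=1/K$, and fix $\epsilon>0$. Suppose that the trial uses one of the following two schemes, and put
$$
n^*=\begin{cases}K\log K/\min(\pi_j,\pi_k)&\text{for simple randomization,}\\ K\log K&\text{for stratified permuted blocks of a fixed size.}\end{cases}
$$
\begin{enumerate}
\item[(i)] If $n\le(1-\epsilon)n^*$, then every test that is exactly invariant at level $\alpha$ over (S) has power at most $\alpha+o(1)$, uniformly over the conditional distributions given $Z$. If $n\le(1-\epsilon)K\log K$, the same is true whichever scheme in (S) the trial uses.
\item[(ii)] Let $n\ge(1+\epsilon)n^*$. Consider any sequence of populations in which $Y_j$ and $Y_k$ have the same conditional distribution given $Z$, and $v=E[\Var\{F_j(Y_j)\mid Z\}]$ is bounded away from zero. Then
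\begin{equation}\label{oracle}
T^*=\frac1{\sigma\sqrt n}\sum_{i=1}^n\bigg\{\frac{I(A_i=k)}{\pi_k}-\frac{I(A_i=j)}{\pi_j}\bigg\}e_i+o_p(1),
\end{equation}
where $e_i=F_j(Y_{iA_i})-E\{F_j(Y_{ij})\mid Z_i\}$ and $\sigma^2=v(\pi_j^{-1}+\pi_k^{-1})$.
\end{enumerate}
\end{theorem}

The leading term of (\ref{oracle}) is that of (\ref{lin}) with $g_a=E\{f_a(Y_a)\mid Z\}$. In other words, it is the linear term of the Wilcoxon statistic calibrated on all stratum indicators with known coefficients. So above $n^*$ the exact test has the full local power of that statistic against alternatives contiguous to the populations in (ii). An example is a shift of order $n^{-1/2}$ when outcomes are stratum effects plus iid errors with finite Fisher information.

Below $n^*$, even complete separation of the two treatment groups cannot be detected. By Theorem 3(ii) and the proof of Theorem 4(i), alternatives with $\delta(P)\to0$ remain undetectable there even if invariance is required only over the narrower class of schemes.

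The choice of scheme, which disappears from the asymptotics with fixed strata, therefore matters here. With equal allocation to $J$ treatments, permuted blocks reach the threshold with $1/J$ of the units that simple randomization needs, and no scheme in (S) has a smaller threshold. These lower bounds concern exact invariance. They do not rule out tests that are merely conservative or that are tailored to one known scheme.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Bannick, M.~S., Shao, J., Liu, J., Du, Y., Yi, Y., and Ye, T. (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. \emph{Biometrika}, 112.

Bugni, F.~A., Canay, I.~A., and Shaikh, A.~M. (2018). Inference under covariate-adaptive randomization. \emph{Journal of the American Statistical Association}, 113:1784--1796.

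Chung, E. and Romano, J.~P. (2013). Exact and asymptotically robust permutation tests. \emph{Annals of Statistics}, 41:484--507.

Jacod, J. and Shiryaev, A.~N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd edition. Springer.

Joulani, P., Gy\"orgy, A., and Szepesv\'ari, C. (2013). Online learning under delayed feedback. \emph{International Conference on Machine Learning}.

Leave-one-out testing by betting. Preprint, arXiv:2612.40567.

Lou, Z., Shao, J., Ye, T., Wang, T., Yi, Y., and Du, Y. (2026a). Covariate adjustment for Wilcoxon two sample statistic and test. arXiv:2602.16040.

Lou, Z., Shao, J., Qian, Y., Wang, T., Yi, Y., Du, Y., and Ye, T. (2026b). Shape-preserving covariate adjustment via empirical likelihood in randomized experiments. arXiv:2608.19423.

Mandel, T., Liu, Y.-E., Brunskill, E., and Popovi\'c, Z. (2016). Offline evaluation of online reinforcement learning algorithms. \emph{AAAI Conference on Artificial Intelligence}.

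Mao, L. (2018). On causal estimation using U-statistics. \emph{Biometrika}, 105:215--220.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Romano, J.~P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics}, 28:756--778.

Sandoval, R.~J., Balakrishnan, S., Feller, A., Jordan, M.~I., and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

Shafer, G. and Vovk, V. (2001). \emph{Probability and Finance: It's Only a Game!} Wiley.

Simon, R. and Simon, N.~R. (2011). Using randomization tests to preserve type I error with response adaptive and covariate adaptive randomization. \emph{Statistics and Probability Letters}, 81:767--772.

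Vermeulen, K., Thas, O., and Vansteelandt, S. (2015). Increasing the power of the Mann-Whitney test in randomized experiments through flexible covariate adjustment. \emph{Statistics in Medicine}, 34:1012--1030.

Vor\'a\v{c}ek, V. and Orabona, F. (2025). STaR-Bets: Sequential target-recalculating bets for tighter confidence intervals. arXiv:2505.22422.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86:1--27.

Ye, T., Shao, J., Yi, Y., and Zhao, Q. (2023). Toward better practice of covariate adjustment in analyzing randomized clinical trials. \emph{Journal of the American Statistical Association}, 118:2370--2382.

Zhao, A. and Ding, P. (2021). Covariate-adjusted Fisher randomization tests for the average treatment effect. \emph{Journal of Econometrics}, 225:278--294.

\endgroup

\appendix

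\section{Proof of Theorem 1}

In Lemmas 1 and 2, $\cF_0\subset\dots\subset\cF_B$ is a filtration, $s$ is $\cF_0$-measurable, $\xi_b\in[-c,c]$ is $\cF_b$-measurable, and $V$ is independent of $\cF_B$. We write $E_{b-1}$ for expectation given $\cF_{b-1}$.

\begin{lemma}
The map $M_B$ is an increasing bijection of $[0,1]$, and $T$ is continuous and nondecreasing in $(\xi_1,\dots,\xi_B)$. If $E_{b-1}\xi_b=0$ for all $b$, then $T\sim N(0,1)$.
\end{lemma}

\begin{proof}
The function $\phi\circ\Phi^{-1}$ has derivative $-\Phi^{-1}$ and so is concave. Hence $H_b$ is concave. Since $0\le H_b(u)\le\min(u,1-u)/(2c)$, its slopes lie in $[-1/(2c),1/(2c)]$. The map $u\mapsto u+\xi_bH_b(u)$ thus fixes 0 and 1 and has slopes in $[1/2,3/2]$. It is also continuous and nondecreasing in $\xi_b$. The first assertions follow by composition and inversion, and
\begin{equation}\label{event}
\{T\ge x\}=\{V\le M_B(\Phi(-x))\}.
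\end{equation}
If $E_{b-1}\xi_b=0$ for all $b$, then $M_b(u)$ is a bounded martingale for each $u$. Therefore $P(T\ge x)=E\,M_B(\Phi(-x))=\Phi(-x)$.
\end{proof}

Call $(\bX_i,Y_{iA_i})$ the \emph{record} of unit $i$. Let $\cG$ be generated by $(\omega,Z_1,\dots,Z_n)$. Let $\cF_b$ be generated by $\omega$, the pilot data, the strata in batches $1,\dots,b$, and the records of the donors of these batches. By (S), $D_b$ is $\cF_{b-1}$-measurable.

The assignments and the identities of all donors are $\cG$-measurable. No unit is a donor twice, and no pilot unit is a donor. Given $\cG$, the records are independent, and a record in cell $(z,a)$ has the distribution of $(\bX,Y_a)$ given $Z=z$. So, given $\cG$ and $\cF_{b-1}$, the donors of batch $b$ have independent records with the distributions of their cells.

By (S), $\cF_{b-1}$ is determined by $\omega$ and the units preceding batch $b$. Hence the strata of batch $b$ are iid with probabilities $p_z$, independently of $\cF_{b-1}$. Averaging over these strata gives the following fact.
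\begin{equation}\label{iid}
\parbox{0.85\textwidth}{Given $\cF_{b-1}$, on $\{D_b=1\}$, the records of the $m$ donors are independent, and the $r$th is distributed as $(\bX,Y_{a(r)})$.}
\end{equation}
On $\{D_b=1\}$ it follows that $E_{b-1}U_b=\theta$ and that both calibration terms have conditional mean zero. Thus $E_{b-1}\xi_b(\theta)=0$ for every $b$, and Lemma 1 proves the theorem. \qed

\section{Proof of Theorem 2}

\begin{lemma}
Consider a sequence of problems with $B\to\infty$. Put $\varepsilon_b=\xi_b/(s\sqrt B)$ and $S_b=\varepsilon_1+\dots+\varepsilon_b$. Suppose that there are constants $C$ and $\delta_n\to0$ such that, on $\cF_0$-measurable events with probability tending to one,
$$
{\rm (a)}\ \ c/(s\sqrt B)\le\delta_n,\qquad {\rm (b)}\ \ |E_{b-1}\varepsilon_b|\le C/B\ \text{ for all }b.
$$
Suppose also that {\rm (c)} $\sum_b|E_{b-1}\varepsilon_b^2-1/B|=o_p(1)$. Then $T=S_B+o_p(1)$.
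\end{lemma}

\begin{proof}
Condition on the stated events, so that (a) and (b) always hold and $|\varepsilon_b|\le\delta_n$. We use Lenglart's inequality (Jacod and Shiryaev, 2003, Lemma I.3.30). It states that a square integrable martingale $N$ with $N_0=0$ and predictable variation $\langle N\rangle$ satisfies
$$
P\big(\max_b|N_b|\ge x\big)\le y/x^2+P(\langle N\rangle_B\ge y),\qquad x,y>0 .
$$
Together with (b) and (c), it gives $\max_b|S_b|=O_p(1)$. Next, $\sum_bE_{b-1}\varepsilon_b^4\le\delta_n^2\sum_bE_{b-1}\varepsilon_b^2=o_p(1)$. So for any predictable $\zeta_b$ bounded by a constant, the inequality and (c) give
\begin{equation}\label{qv}
\max_{b}\Big|\sum_{i\le b}\zeta_i(\varepsilon_i^2-1/B)\Big|=o_p(1).
\end{equation}

Fix $x$ and $\rho\in(0,1)$, and let $b^*=\lfloor(1-\rho)B\rfloor$. Write
$$
M_b=M_b(\Phi(-x)),\qquad y_b=\Phi^{-1}(M_b),\qquad \rho_b=1-b/B,\qquad w_b=\sqrt{\rho_b}\,y_b,
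$$
so that $w_0=-x$. Fix $R>|x|$, and let $\nu$ be the smaller of $b^*$ and the first $b$ with $|y_b|>R$. For $b\le\nu$ and large $n$, (a) implies that the first term attains the minimum in $H_b(M_{b-1})$. Then
$$
\Phi(y_b)=\Phi(y_{b-1})+\phi(y_{b-1})\,\varepsilon_b/\sqrt{\rho_{b-1}} .
$$
Taylor's formula gives
$$
y_b=y_{b-1}+\frac{\varepsilon_b}{\sqrt{\rho_{b-1}}}+\frac{y_{b-1}\varepsilon_b^2}{2\rho_{b-1}}+O(|\varepsilon_b|^3),\qquad
\sqrt{\rho_b}=\sqrt{\rho_{b-1}}-\frac1{2B\sqrt{\rho_{b-1}}}+O(B^{-2}),
$$
with constants depending only on $R$ and $\rho$. Multiplying these,
$$
w_b-w_{b-1}=\varepsilon_b+\frac{y_{b-1}}{2\sqrt{\rho_{b-1}}}\Big(\varepsilon_b^2-\frac1B\Big)+O\big(\delta_n\varepsilon_b^2+\delta_n/B+B^{-2}\big).
$$
By (\ref{qv}), $w_\nu=S_\nu-x+o_p(1)$. If $\nu<b^*$ then $|w_\nu|>R\sqrt\rho$. Since $\max_b|S_b|=O_p(1)$, the limiting probability of this event tends to zero as $R\to\infty$. Hence
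\begin{equation}\label{track}
w_{b^*}=S_{b^*}-x+o_p(1).
\end{equation}

For the remaining steps, (b) gives $|E_{b-1}(M_b-M_{b-1})|\le C/\sqrt{B(B-b+1)}$. Summing over $b>b^*$ and using (\ref{event}),
$$
\big|P(T\ge x\mid\cF_{b^*})-\Phi(w_{b^*}/\sqrt{\rho_{b^*}})\big|\le2C\sqrt{\rho_{b^*}} .
$$
By (\ref{track}), for any $u>0$ the upper limits of $P(T\ge x,\,S_{b^*}<x-u)$ and $P(T<x,\,S_{b^*}>x+u)$ are at most $\Phi\{-u/(2\sqrt\rho)\}+2C\sqrt\rho$. By (b), (c) and Lenglart's inequality, the upper limit of $P(|S_B-S_{b^*}|>u)$ tends to zero with $\rho$. Letting $\rho\to0$, we obtain
$$
P(T\ge x,\,S_B<x-2u)+P(T<x,\,S_B>x+2u)\to0
$$
for all $x$ and $u>0$. Since $S_B=O_p(1)$, applying this on a finite grid of values of $x$ proves the lemma.
\end{proof}

\noindent\emph{Almost all batches are used.} By (B) and monotonicity, the number of the first $i$ units that fall in cell $(z,a)$ is $ip_z\pi_a+o_p(n)$, uniformly in $i\le n$. Since $\ell=o(n)$, the number added to its queue in the first $b$ batches is $bmp_z\pi_a+o_p(n)$, uniformly in $b$. The number removed, minus $m_ap_z\sum_{i\le b}D_i$, is a martingale with variance at most $n$. By Doob's inequality and (\ref{tune}), the queue length after batch $b$ is therefore
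$$
p_z\pi_a\,m\sum_{i\le b}(1-D_i)+o_p(n),\qquad\text{uniformly in }b .
$$
Just before the last batch with $D_b=0$, some queue holds fewer than $m=o(n)$ units. There are finitely many cells, so
\begin{equation}\label{active}
B^{-1}\sum_{b=1}^B(1-D_b)=o_p(1).
\end{equation}
In particular, only $o_p(n)$ of the $n$ units are never donors.

\medskip\noindent\emph{Part (i).} Write $\psi_i=\psi_{A_i}(\bX_i,Y_{iA_i})$. On $\{D_b=1\}$, use (\ref{iid}) and the Hoeffding decomposition. Then $U_b-\theta$ is the average of $f_j(Y_{ij})$ over the donors in group $j$, plus the average of $f_k(Y_{ik})$ over the donors in group $k$, plus a centered term with conditional variance at most $1/(m_jm_k)$. Replacing $\hat g_a$ by $g_a$ and $m_a$ by $m\pi_a$, we get
$$
W_b-\theta=\frac1m\sum_{\text{donors of }b}\psi_i+Q_b,
$$
where $E_{b-1}Q_b=0$ and, for a constant $C'$,
$$
mE_{b-1}Q_b^2\le C'\Big\{\frac1m+\max_a\Big(\frac{m_a}m-\pi_a\Big)^2+\sum_{a\in\{j,k\}}\int(\hat g_a-g_a)^2dP\Big\}.
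$$
The bound is $\cF_0$-measurable, does not depend on $b$, and is $o_p(1)$.

Apply Lemma 2 with $\xi_b=\xi_b(\theta-\gamma/\sqrt n)$ and the events $\{\hat\sigma\ge\sigma/2\}$. Note that $mB/n\to1$. Condition (a) follows from $c_0m/\sqrt n\to0$. Condition (b) holds because $E_{b-1}\varepsilon_b=D_b\gamma\sqrt{mB/n}/(\hat\sigma B)$. The expansion of $W_b$ gives $BE_{b-1}\varepsilon_b^2=D_b\{1+o_p(1)\}$ uniformly in $b$, so (c) follows from (\ref{active}). The sum $\sqrt{m/B}\sum_bD_bQ_b$ has mean zero and variance $o_p(1)$ given $\cF_0$. Hence
$$
T(\theta-\gamma/\sqrt n)=\frac{1}{\hat\sigma\sqrt{mB}}\sum_{\text{all donors}}\psi_i+\frac\gamma\sigma+o_p(1).
$$

The sum over donors has second moment $O(n)$ by (\ref{iid}). It remains to show that it differs from the sum over all units by $o_p(\sqrt n)$. By assumption, $\mu(z)=E\{\psi_a(\bX,Y_a)\mid Z=z\}$ does not depend on $a$, and $E\mu(Z)=0$. Given $\cG$, the variables $\psi_i-\mu(Z_i)$ are independent and centered, with bounded variances. Their sum over the $o_p(n)$ units that are never donors is thus $o_p(\sqrt n)$.

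The donors of a batch have the same strata as the units of that batch. So the sum of $\mu(Z_i)$ over all donors equals its sum over the units in batches with $D_b=1$. The omitted terms come from the pilot, the remainder, and the batches with $D_b=0$. Since $D_b$ is predictable, they form a martingale sum, whose variance is $o(n)$ by (\ref{active}) and bounded convergence. This proves (\ref{lin}).

\medskip\noindent\emph{Part (ii).} The projections are $g_j(\bx)=-(\bx-E\bX)^\top\bbeta_j$ and $g_k(\bx)=(\bx-E\bX)^\top\bbeta_k$. Their residuals are orthogonal to every stratum indicator, so $E\{f_a(Y_a)-g_a(\bX)\mid Z\}=0$. By (B), the law of large numbers and the Glivenko-Cantelli theorem within each cell, the plug-in estimators are consistent. This holds both in the pilot and in the full sample. As $c_0\to\infty$, the truncated $\hat g_a$ converges to $g_a$ in mean square. Thus (i) applies.

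Now assume root-$n$ balance, so that $u_{za}=n_{za}/n_a-p_z=O_p(n^{-1/2})$. The kernel $h(y,y')=I(y\le y')-\theta-f_j(y)-f_k(y')$ integrates to zero in $y$ under $F_j$ and in $y'$ under $F_k$. Given $\cG$, its average over the pairs in $U_{jk}$ has mean $\sum_{z,z'}u_{zj}u_{z'k}h_{zz'}=O_p(n^{-1})$, where $h_{zz'}$ is its mean over cells $(z,j)$ and $(z',k)$. Each first-order term in the conditional Hoeffding decomposition of this average is $O_p(n^{-3/2})$, uniformly. Its conditional variance is therefore $O_p(n^{-2})$.

Also, $\bar\bX_a-\bar\bX=O_p(n^{-1/2})$, so $\hat\bbeta_a$ may be replaced by $\bbeta_a$ in (\ref{UC}). It follows that
$$
U_{jk}^{\rm C}-\theta=\sum_{a\in\{j,k\}}\bigg[\frac1{n_a}\sum_{i:A_i=a}\{f_a(Y_{ia})-g_a(\bX_i)\}+\frac1n\sum_{i=1}^ng_a(\bX_i)\bigg]+o_p(n^{-1/2}).
$$
The inner sums are $O_p(\sqrt n)$, so $n_a$ may be replaced by $n\pi_a$. The right side is then $n^{-1}\sum_i\psi_i+o_p(n^{-1/2})$, and (ii) follows from (\ref{lin}). \qed

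\section{Proof of Theorem 3}

Let $r(\bm z,\bm a)$ be the rejection probability under $P$ given all strata $\bm z$ and all assignments $\bm a$. It depends on neither the scheme nor $(p_1,\dots,p_K)$. A \emph{history} is a list $h=(z_1,a_1,\dots,z_i,a_i)$. Define
$$
\bar r(h)=E\,r\big\{(z_1,\dots,z_i,Z_{i+1},\dots,Z_n),(a_1,\dots,a_i,k,\dots,k)\big\},\qquad \Delta(h)=\bar r(h)-\bar r(h^-),
$$
where $h^-$ is $h$ with $a_i$ replaced by $k$. Write $R_q(P)$ for the rejection probability under scheme $q$, and $R_k(P)$ for that when every unit receives $k$.

Let $h_i$ be the random history after $i$ units under a scheme $q$ in (S). Since $Z_i$ is independent of $h_{i-1}$, we have $E\bar r(h_i^-)=E\bar r(h_{i-1})$. Summing over $i$,
\begin{equation}\label{tele}
R_q(P)=R_k(P)+\sum_{i=1}^nE\Delta(h_i).
\end{equation}
Let $q[h]$ be the scheme that follows $h$ as long as the observed strata agree with it, and assigns $k$ from then on. The schemes $q[h]$ and $q[h^-]$ differ only when $(Z_1,\dots,Z_i)=(z_1,\dots,z_i)$. Hence
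\begin{equation}\label{one}
R_{q[h]}(P)-R_{q[h^-]}(P)=p_{z_1}\cdots p_{z_i}\Delta(h).
\end{equation}

\begin{lemma}
Fix a stratum $z^*$. Let $\Lambda(P)$ be a linear combination, with constant coefficients, of values $\bar r(h)$ at histories with no unit in cell $(z^*,j)$. If $\Lambda(P)=0$ for all $P$ satisfying $H_0$, then $\Lambda(P)=0$ for all $P$.
\end{lemma}

\begin{proof}
Fix $P$. Let $F_{zj}$ be the distribution of $Y_j$ given $Z=z$, and put $G=(F_j+F_k)/2$. For $u\in[0,1]$, form $P_u$ by mixing the conditional distributions of $Y_j$ and $Y_k$ given $(Z,\bX)$ with $G$, giving weight $1-u$ to $G$. Then $\Lambda(P_u)$ is a polynomial in $u$. It does not involve the outcome distribution in cell $(z^*,j)$. Replace that distribution by
$$
(1-u)G+\frac u{p_{z^*}}\Big(F_k-\sum_{z\ne z^*}p_zF_{zj}\Big).
$$
This measure has total mass one and no atoms. It is nonnegative for small $u$, because $\sum_{z\ne z^*}p_zF_{zj}\le F_j\le2G$ as measures. After the replacement, $Y_j$ and $Y_k$ both have marginal distribution $(1-u)G+uF_k$, so $H_0$ holds. The polynomial thus vanishes for all small $u$, and hence at $u=1$.
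\end{proof}

Given a scheme $q$, let $q'$ follow $q$ until the first assignment that would bring about $C_j$, and assign $k$ to that unit and all later ones. Then $q'$ satisfies (S), and each of its histories leaves some cell $(z^*,j)$ empty. Moreover,
\begin{equation}\label{stop}
|R_q(P)-R_{q'}(P)|\le P(C_j),
\end{equation}
where $P(C_j)$ is computed under $q$. Let $P^0$ be obtained from $P$ by replacing $Y_j$ with $Y_k$. It satisfies $H_0$, and $R_k(P)=R_k(P^0)$.

\medskip\noindent(i) By invariance and (\ref{one}), $\Delta(h)=0$ under $H_0$ for every history. By Lemma 3, $\Delta(h)=0$ under every $P$ for each history of $q'$. Then (\ref{tele}) gives $R_{q'}(P)=R_k(P^0)\le\alpha$, and (\ref{stop}) completes the proof.

\medskip\noindent(ii) Let $h^\circ$ be $h$ with $a_1,\dots,a_{i-1}$ replaced by $k$. Identify a scheme with the conditional distribution of the assignments given all strata. Under this identification, (S) means that, for each $t$, the conditional distribution of $(A_1,\dots,A_t)$ depends only on $Z_1,\dots,Z_t$. The signed combination
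$$
q[h]-q[h^-]-q[h^\circ]+q[(h^\circ)^-]
$$
has this property. It has total mass zero and gives mass zero to each event $\{A_t=a\}$. Adding a small multiple of it to simple randomization therefore gives a scheme in the class considered. Invariance and (\ref{one}) yield $\Delta(h)=\Delta(h^\circ)$ under $H_0$. By Lemma 3, this equality holds under every $P$ for each history of $q'$.

At most one unit receives $j$ in $h^\circ$. So, by (\ref{tele}), $R_{q'}(P)$ is an affine function of the conditional distribution of $Y_j$ given $(Z,\bX)$, when everything else is held fixed. This function takes values in $[0,1]$. By the Jordan decomposition, the conditional distributions of $Y_j$ and $Y_k$ differ by $\delta(P)$ times a difference of two conditional distributions, which may be taken continuous. Hence $R_{q'}(P)\le R_{q'}(P^0)+\delta(P)$. Now apply (\ref{stop}) to both $P$ and $P^0$, and use $R_q(P^0)\le\alpha$.

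\medskip\noindent(iii) We first show that, under $H_0$, $r(\bm z,\bm a)$ does not depend on $\bm a$. Equation (\ref{one}) with $i=n$ shows that it does not depend on $a_n$. If the test ignores the order, the same then holds for every coordinate. In the other case, compare the scheme that always assigns $k$ with the scheme that assigns $\bm a$ when the strata equal $\bm z$ and always assigns $k$ otherwise.

Let the outcomes be independent of $(Z,\bX)$ under $P$. Put $G=(F_j+F_k)/2$ and $\Gamma=(F_k-F_j)/2$. For $\bm u\in[-1,1]^K$, give $Y_j$ and $Y_k$ the distributions $G-u_z\Gamma$ and $G+u_z\Gamma$ in stratum $z$, independently of $\bX$. If $\bm u$ has a positive and a negative coordinate, then some positive stratum probabilities satisfy $\sum_zp_zu_z=0$, and $H_0$ holds with them.

Since $r$ does not depend on the stratum probabilities, $r(\bm z,\bm a)-r(\bm z,(k,\dots,k))$ vanishes for all such $\bm u$. It is a polynomial in $\bm u$, and for $K\ge2$ these $\bm u$ contain a nonempty open set. Hence it vanishes at $\bm u=(1,\dots,1)$, which corresponds to $P$. The power under any scheme is therefore $R_k(P)=R_k(P^0)\le\alpha$. \qed

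\section{Proof of Theorem 4}

\emph{Exactness.} Let $\cF_0$ be generated by $\omega$, $Z_1,\dots,Z_{n-\ell}$ and the pilot records. To obtain $\cF_b$, add the strata supplied and the outcomes removed in the first $b$ steps. The argument for (\ref{iid}) shows that, given the past and the new stratum, the outcomes removed are independent with the distributions of their cells. Their numbers are determined by the queue lengths. So, when no queue is empty,
$$
E_{b-1}\xi_b=\sum_zp_z\int\hat F\,d(F_{zk}-F_{zj})=\int\hat F\,d(F_k-F_j),
$$
where $F_{za}$ is the distribution of $Y_a$ given $Z=z$. This is zero under $H_0$, and Lemma 1 applies.

\medskip\noindent\emph{Part (i).} This is the classical coupon collector calculation. Under simple randomization, suppose without loss of generality that $\pi_j\le\pi_k$. The number of empty cells $(z,j)$ has mean $K(1-\pi_j/K)^n\ge K^{\epsilon-o(1)}$. The indicators of emptiness are negatively correlated, because $1-2\pi_j/K\le(1-\pi_j/K)^2$. The variance is thus at most the mean, and Chebyshev's inequality gives $P(C_j)\to0$.

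If $n\le(1-\epsilon)K\log K$, the same calculation with 1 in place of $\pi_j$ shows that some stratum has no unit at all, with probability tending to one. Then $P(C_j)\to0$ under any scheme. Theorem 3(i) gives both assertions.

\medskip\noindent\emph{Part (ii).} Here $\lambda\ge\log K\to\infty$, $\eta\to0$, and $\eta^2\sqrt\lambda/\log\lambda\to\infty$. Let $N_{za}$ be the initial length of the queue $(z,a)$. Under simple randomization it is Bin$(n-2\ell,\pi_a/K)$. Under permuted blocks it is $\pi_a$ times a Bin$(n-2\ell,1/K)$ variable, plus a bounded term. In either case, for large $K$, the binomial mean $\mu$ is of order $\lambda$ and at least $(1+\epsilon/2)\log K$. Let $N_z^*\sim{\rm Bin}(\ell,1/K)$ be the number of the last $\ell$ units in stratum $z$.

\medskip\noindent\emph{No queue becomes empty.} A binomial variable with mean $\mu$ is at most $x<\mu$ with probability at most $e^{-\mu}(e\mu/x)^x$. This bound is $\exp[-\mu\{1-o(1)\}]$ when $x=o(\mu)$. Since $\kappa=o(\lambda)$, a union bound over the $2K$ cells shows that all $N_{za}\ge\kappa$ with probability tending to one. For large $K$ we also have
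$$
P(N_z^*\ge\kappa)\le\Big(\frac{e\ell}{K\kappa}\Big)^\kappa\le\exp\big(-\lambda\sqrt{\log\lambda}/3\big)\le K^{-2}.
$$
A removal of $d_a$ units from a queue holding at least $d_a+\kappa$ leaves at least $\kappa$. Emptying a queue that starts with at least $\kappa$ units thus takes at least $\kappa$ visits. Hence, with probability tending to one, no queue is ever empty.

\medskip\noindent\emph{Few queues become short.} Call a stratum \emph{short} at a given step if one of its queues holds fewer than $d_a+\kappa$ units. Let $\varrho$ be the fraction of strata that are ever short. Suppose that $N_{za}\ge(1-\eta/3)\pi_a\lambda$ for $a=j,k$ and that $N_z^*\le(1+\eta/3)\sqrt\lambda$. Then the queue $(z,a)$ always holds at least $\eta\pi_a\lambda/3$ units, which exceeds $d_a+\kappa$ for large $K$. Chernoff's bounds therefore give, for some $c_1>0$,
\begin{equation}\label{short}
E\varrho=O\{\exp(-c_1\eta^2\sqrt\lambda)\}=o(\lambda^{-1/2}).
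\end{equation}
Each new stratum is uniform and independent of the past. So the expected number of steps that visit a currently short stratum is at most $B\,E\varrho=o(K)$.

\medskip\noindent\emph{The pilot is consistent.} Let $\ell_z$ be the number of pilot units in cell $(z,j)$, and $\ell_+=\sum_z\ell_z$. Under either scheme, $E|\ell_z-\pi_j\ell/K|=O(\sqrt{\ell/K})$. Since $\ell/K\to\infty$, it follows that $\sum_z|\ell_z/\ell_+-1/K|=o_p(1)$. Given $\cG$, the pilot outcomes are independent. Chebyshev's inequality at finitely many quantiles of $F_j$, together with monotonicity, gives $\sup|\hat F-F_j|=o_p(1)$. Consequently
$$
\hat v=\frac1{\ell_+}\sum_{i\le\ell:A_i=j}e_i^2-\frac1{\ell_+}\sum_z\ell_z\bar e_z^2+o_p(1),
$$
where $\bar e_z$ is the pilot average of $e_i$ in cell $(z,j)$. The first term is $v+o_p(1)$. The second is nonnegative with conditional mean at most $K/\ell_+=o_p(1)$. Thus $\hat v=v+o_p(1)$, and $s^2B=\sigma^2K\{1+o_p(1)\}$.

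\medskip\noindent\emph{Application of Lemma 2.} Condition (a) holds since $K\to\infty$, and (b) holds with $C=0$. Because $F_{zj}=F_{zk}$, $\xi_b$ has mean zero even given the new stratum. When no queue is empty, it follows that
$$
E_{b-1}\xi_b^2=\{v+o_p(1)\}(d_j^{-1}+d_k^{-1})+O(\varrho),
$$
uniformly in $b$. By (\ref{short}), this is $s^2\{1+o_p(1)\}$, which gives (c). Therefore
$$
T^*=\frac1{s\sqrt B}\sum_{i=1}^nw_i\hat e_i+o_p(1).
$$
Here $\hat e_i$ is $e_i$ with $\hat F$, treated as a fixed function, in place of $F_j$. The weight $w_i$ is zero if unit $i$ is never removed. Otherwise it is the reciprocal of the number of units removed from its queue at that step, with a positive sign for $k$ and a negative sign for $j$. The stratum means cancel within each step, and the weights are $\cG$-measurable.

Put $w_i^\circ=\lambda^{-1/2}\{I(A_i=k)/\pi_k-I(A_i=j)/\pi_j\}$, so that $\sum_i(w_i^\circ)^2=O(K)$. We claim that $\sum_i(w_i-w_i^\circ)^2=o_p(K)$. There are three kinds of units in groups $j$ and $k$.
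\begin{itemize}
\item Units removed $d_a$ at a time contribute $o(n/\lambda)=o(K)$, because $d_a/(\pi_a\sqrt\lambda)\to1$.
\item Units removed singly number $o_p(K)$, and each contributes $O(1)$.
\item Units never removed number $o_p(n)$, because $n_a=\pi_an+o_p(n)$ and $d_a\{B-o_p(K)\}=\pi_an+o_p(n)$. Each contributes $O(1/\lambda)$.
\end{itemize}
This proves the claim.

Given $\cG$, the sum $\sum_i(w_i-w_i^\circ)e_i$ is thus centered with variance $o_p(K)$. Given $\cG$ and the pilot, $\sum_iw_i(\hat e_i-e_i)$ is centered with variance at most $\sup|\hat F-F_j|^2\sum_iw_i^2=o_p(K)$. Hence $T^*=(\sigma\sqrt K)^{-1}\sum_iw_i^\circ e_i+o_p(1)$, which is (\ref{oracle}) because $K\lambda=n$. \qed

\end{document}
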